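\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\sf T}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\T}{\mathcal{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short convergence proof for decentralized optimization]{A Short Convergence Proof for a Unified Nonconvex Decentralized Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we revisit the unified algorithm of Wu and Wang for minimizing a sum of smooth nonconvex functions over a network. Their main theorem says that the whole sequence of iterates converges if the objective has a Kurdyka-{\L}ojasiewicz (K{\L}) exponent at an accumulation point. We give a short self-contained proof, with the same stepsizes and the same rates. The idea is that a truncated distance to the accumulation point, plus a concave function of the potential gap, is nonincreasing. The convergence proof uses no exponent and only one side of the K{\L} inequality, so it also gives a more general theorem.
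\end{abstract}

\maketitle

\section{INTRODUCTION}

In decentralized optimization, the $n$ nodes of a connected undirected network exchange information with their neighbors in order to solve
\begin{equation}\label{problem}
\min_{\m{z}\in\R^p}\; F(\m{z}):=\frac1n\sum_{i=1}^n f_i(\m{z}),
\end{equation}
where node $i$ holds the smooth, possibly nonconvex function $f_i$. Gradient tracking methods \cite{next,diging,quli} do this with a constant stepsize by maintaining local estimates of the average gradient. Wu and Wang \cite{wuwang} placed these methods and several quasi-Newton variants in one scheme, the Unified Decentralized Optimization Algorithm (UDOA). They proved an $O(1/T)$ stationarity bound \cite[Theorem 2.4]{wuwang}. From its proof they derived their main result, convergence of the entire sequence \cite[Theorem 2.13]{wuwang}, together with rates \cite[Corollary 2.14]{wuwang}.

Results of the latter kind rest on the Kurdyka-{\L}ojasiewicz (K{\L}) inequality \cite{kurdyka,loj}. Its use for descent methods is classical \cite{absil,ab,abs}, but here there are two obstacles. The first is that $F$ need not decrease along the iterates. Only a potential function does. The analyses in \cite{dsk,zengyin} therefore apply the K{\L} inequality to a potential. Chen, Cao and Scutari \cite{chen} assume instead that the objective has a K{\L} exponent, for composite problems on sufficiently well connected networks. Wu and Wang follow a similar route and treat three ranges of the exponent separately. These last two papers are the closest to ours. General frameworks for approximate descent are developed in \cite{qiu,xlp}.

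The second obstacle is that the K{\L} inequality is local. One usual remedy is to trap the iterates in a small ball, by an induction or a first-exit argument on partial sums of step lengths \cite{absil,abs,wuwang}. Another is to make the inequality uniform over all accumulation points \cite{bst,xlp}. That requires bounded iterates and the K{\L} property at each such point, neither of which is assumed in \cite{wuwang}.

Our contributions are the following.
\begin{itemize}
\item[1.] We prove the main theorem of \cite{wuwang} by showing that one scalar sequence, \eqref{Q} below, is nonincreasing. This replaces the trapping argument, the three cases for the exponent, and the lifting of $F$ to a matrix variable. We have not seen this use of a truncated distance before, although it is elementary enough to be folklore.
\item[2.] The proof needs only the usual one-sided K{\L} inequality, with any concave desingularizing function. The theorem in \cite{wuwang} assumes a two-sided inequality of power type.
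\item[3.] We also prove the $O(1/T)$ bound and the rates with the constants of \cite{wuwang}. No lemma of that paper and no abstract convergence theorem is used.
\end{itemize}

Several ingredients are borrowed. The potential, its constants and the plan of the descent estimate are those of \cite{wuwang}, and we only shorten that computation. The function $\Phi$ in \eqref{Phi} is a variant of the desingularizing function for a separable sum in \cite[Theorem 3.8]{wangwang}; see also \cite[Theorem 3.3]{lipong} and \cite[Proposition 2.1]{xlp}. We check the one property of $\Phi$ that we need by a dichotomy similar to those used for nonmonotone line searches \cite{kanzow,qian}. The concavity step and the passage from an exponent to a rate are standard \cite{absil,ab,abs}.

Subsection 2.1 recalls the algorithm, Subsection 2.2 proves the descent estimate, and Subsection 2.3 proves the main theorem and the rates. Section 3 concludes. Two elementary inequalities are proved in Appendix A.

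\subsection{Notation}
Vectors and matrices are in boldface, $\|\cdot\|$ is the Euclidean norm, and $\rho(\cdot)$ is the spectral radius. Let $\m{M}=\frac1n\m{1}_n\m{1}_n\tr\otimes\m{I}_p$, which is an orthogonal projection. For $\m{u}=[\m{u}_1;\ldots;\m{u}_n]\in\R^{np}$ we put $\bar{\m{u}}=\frac1n\sum_i\m{u}_i$ and $\m{u}_\perp=\m{u}-\m{M}\m{u}$. Thus $\m{M}\m{u}=\m{1}_n\otimes\bar{\m{u}}$ and $\|\m{u}\|^2=n\|\bar{\m{u}}\|^2+\|\m{u}_\perp\|^2$. Finally, $\nabla f(\m{x})=[\nabla f_1(\m{x}_1);\ldots;\nabla f_n(\m{x}_n)]$ and $\m{g}^t=\nabla f(\m{x}^t)$.

\section{THE ALGORITHM AND ITS CONVERGENCE ANALYSIS}

The three assumptions of this section come from \cite{wuwang} and are in force throughout.

\begin{assum}\label{as1}
The function $F$ in \eqref{problem} is bounded below, and every $\nabla f_i$ is $L$-Lipschitz, where $L>0$.
\end{assum}

It follows that $\nabla F$ and $\nabla f$ are $L$-Lipschitz.

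\subsection{Unified Decentralized Optimization Algorithm}
Given $\m{x}^0\in\R^{np}$ and a stepsize $\alpha>0$, UDOA starts from $\m{v}^0=\m{g}^0$ and iterates
\begin{equation}\label{udoa}
\m{x}^{t+1}=\m{A}\m{x}^t-\alpha\m{B}\m{H}^t\m{v}^t,\qquad
\m{v}^{t+1}=\m{C}\m{v}^t+\m{D}(\m{g}^{t+1}-\m{g}^t).
\end{equation}

\begin{assum}\label{as2}
Each $\m{N}\in\{\m{A},\m{B},\m{C},\m{D}\}$ equals $\tilde{\m{N}}\otimes\m{I}_p$ for a nonnegative, symmetric, doubly stochastic matrix $\tilde{\m{N}}$. The numbers $\sigma_N=\rho(\m{N}-\m{M})$ satisfy $\sigma_A<1$, $\sigma_C<1$ and $\sigma_D>0$.
\end{assum}

The conditions on $\sigma_N$ are among the standing conventions of \cite[Subsection 2.2]{wuwang}.

\begin{assum}\label{as3}
The matrices $\m{H}^t$ are block diagonal with blocks $\m{H}_i^t$. There are constants $\Psi\ge\psi>0$ with $\langle\m{v}_i^t,\m{H}_i^t\m{v}_i^t\rangle\ge\psi\|\m{v}_i^t\|^2$ and $\|\m{H}_i^t\m{v}_i^t\|\le\Psi\|\m{v}_i^t\|$ for all $i$ and $t$.
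\end{assum}

Each $\m{N}$ in Assumption \ref{as2} satisfies $\m{M}\m{N}=\m{N}\m{M}=\m{M}$ and $\|\m{N}\m{u}\|\le\|\m{u}\|$. In particular,
\begin{equation}\label{mix}
\|(\m{N}\m{u})_\perp\|=\|(\m{N}-\m{M})\m{u}_\perp\|\le\sigma_N\|\m{u}_\perp\|\le\sigma_N\|\m{u}\|.
\end{equation}
By \eqref{udoa}, the vector $\m{M}(\m{v}^t-\m{g}^t)$ does not depend on $t$. Hence $\m{M}\m{v}^t=\m{M}\m{g}^t$ for all $t$.

\subsection{Global Convergence}
When $t$ is fixed, we abbreviate
\begin{gather*}
X=\|\m{x}^t_\perp\|,\qquad Y=\|\m{v}^t_\perp\|,\qquad V=\|\m{v}^t\|,\\
\m{d}=\alpha\m{H}^t\m{v}^t,\qquad \m{e}=\m{1}_n\otimes\nabla F(\bar{\m{x}}^t)-\m{v}^t.
\end{gather*}
Assumption \ref{as3} gives $\langle\m{v}^t,\m{d}\rangle\ge\alpha\psi V^2$ and $\|\m{d}\|\le\alpha\Psi V$.

\begin{lemma}\label{basic}
For every $t\ge0$, we have $\|\m{x}^{t+1}-\m{x}^t\|\le2X+\|\m{d}\|$ and $\|\m{e}\|^2\le L^2X^2+Y^2$.
\end{lemma}

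\begin{proof}
The first bound follows from $\m{x}^{t+1}-\m{x}^t=\m{A}\m{x}^t_\perp-\m{x}^t_\perp-\m{B}\m{d}$. For the second, $\m{M}\m{v}^t=\m{M}\m{g}^t$ gives
\[
\m{e}=\m{M}\big(\nabla f(\m{M}\m{x}^t)-\nabla f(\m{x}^t)\big)-\m{v}^t_\perp .
\]
The two terms are orthogonal, and their norms are at most $LX$ and $Y$.
\end{proof}

Put $\delta_A=1-\sigma_A^2$, $\delta_C=1-\sigma_C^2$ and $\Lambda=8L+n+32\sigma_B^2n$. In this notation, the potential of \cite{wuwang} is
\[
P_t=F(\bar{\m{x}}^t)+\|\m{x}^t_\perp\|^2+\beta\|\m{v}^t_\perp\|^2,
\qquad \beta=\frac{\delta_A\delta_C}{32(1+\sigma_C^2)L^2\sigma_D^2},
\]
the stepsize condition is
\begin{equation}\label{step}
\alpha\le\frac{\delta_A\psi}{\Psi^2}\min\left\{\frac1\Lambda,\ \frac{\delta_C^2n}{256L^2\sigma_D^2},\ \frac{n}{8L^2}\right\},
\end{equation}
and the descent constants are
\[
a_1=\frac{\psi}{2n}-\frac{\alpha\Lambda\Psi^2}{4n\delta_A},\qquad
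a_2=\frac{\delta_A\delta_C^2}{128L^2\sigma_D^2}-\frac{\alpha\Psi^2}{n\psi},\qquad
a_3=\frac{\delta_A}{4}-\frac{\alpha L^2\Psi^2}{n\psi}.
\]
Condition \eqref{step} says that in each $a_j$ the subtracted term is at most half of the first term. Under it, $\mu:=\min\{a_1,a_2,a_3\}\min\{1,\alpha\}$ is positive, and we set
\[
\T_t=\sqrt{\mu}\,\big(\|\m{v}^t\|^2+\|\m{v}^t_\perp\|^2+\|\m{x}^t_\perp\|^2\big)^{1/2}.
\]

\begin{theorem}\label{global}
If \eqref{step} holds, then $\T_t^2\le P_t-P_{t+1}$ for all $t\ge0$. Consequently, for every $T\ge1$,
\[
\min_{0\le t<T}\big\{\|\m{v}^t\|^2+\|\m{v}^t_\perp\|^2+\|\m{x}^t_\perp\|^2\big\}\le\frac{P_0-P_T}{\mu T}.
\]
\end{theorem}

\begin{proof}
We have $\bar{\m{x}}^{t+1}=\bar{\m{x}}^t-\bar{\m{d}}$ and
\[
n\langle\nabla F(\bar{\m{x}}^t),\bar{\m{d}}\rangle=\langle\m{v}^t+\m{e},\m{d}\rangle
\ge\alpha\psi V^2-\alpha\Psi V\|\m{e}\|
\ge\frac{\alpha\psi}{2}V^2-\frac{\alpha\Psi^2}{2\psi}\|\m{e}\|^2 .
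\]
So Lemmas \ref{smooth} and \ref{basic} give
\begin{equation}\label{dF}
F(\bar{\m{x}}^{t+1})-F(\bar{\m{x}}^t)\le-\frac{\alpha\psi}{2n}V^2+\frac{\alpha\Psi^2}{2n\psi}(L^2X^2+Y^2)+\frac{L}{2n}\|\m{d}\|^2 .
\end{equation}
Applying \eqref{mix} to \eqref{udoa} and using Lemma \ref{basic}, we get
\[
\|\m{x}^{t+1}_\perp\|\le\sigma_AX+\sigma_B\|\m{d}\|,\qquad
\|\m{v}^{t+1}_\perp\|\le\sigma_CY+\sigma_DL(2X+\|\m{d}\|).
\]
Square these bounds using Lemma \ref{square}. Since $(2X+\|\m{d}\|)^2\le8X^2+2\|\m{d}\|^2$,
\begin{align}
\|\m{x}^{t+1}_\perp\|^2-X^2&\le-\frac{\delta_A}{2}X^2+\frac{2\sigma_B^2}{\delta_A}\|\m{d}\|^2,\label{dX}\\
\beta\big(\|\m{v}^{t+1}_\perp\|^2-Y^2\big)&\le-\frac{\delta_A\delta_C^2}{128L^2\sigma_D^2}Y^2+\frac{\delta_A}{4}X^2+\frac{\delta_A}{16}\|\m{d}\|^2.\label{dY}
\end{align}
Now add \eqref{dF}--\eqref{dY}. The coefficients of $\|\m{d}\|^2$ sum to at most $\Lambda/(16n\delta_A)$, and $\|\m{d}\|\le\alpha\Psi V$. Therefore
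\[
P_{t+1}-P_t\le-\alpha a_1V^2-a_2Y^2-a_3X^2\le-\T_t^2 .
\]
Summing over $0\le t<T$ gives the second assertion.
\end{proof}

Assume \eqref{step} from now on. Since $F$ is bounded below, $P_t$ decreases to a finite limit $P_\infty$, so the gap $r_t=P_t-P_\infty$ decreases to $0$. The rest of the paper uses the algorithm only through the four inequalities
\begin{equation}\label{four}
\begin{aligned}
\T_t^2&\le r_t-r_{t+1}, &\qquad \|\m{x}^{t+1}-\m{x}^t\|&\le c_1\T_t,\\
0\le P_t-F(\bar{\m{x}}^t)&\le c_2\T_t^2, & \|\nabla F(\bar{\m{x}}^t)\|&\le\sqrt n\,c_3\T_t,
\end{aligned}
\end{equation}
where
\[
c_1=\frac{2+\alpha\Psi}{\sqrt\mu},\qquad c_2=\frac{\max\{1,\beta\}}{\mu},\qquad c_3=\sqrt{\frac{3\max\{1,L^2\}}{\mu n^2}}.
\]
The two on the left come from Theorem \ref{global} and the definition of $P_t$. The two on the right come from Lemma \ref{basic}, because $\sqrt n\|\nabla F(\bar{\m{x}}^t)\|=\|\m{v}^t+\m{e}\|\le V+LX+Y$.

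In particular $\T_t\to0$. Hence every accumulation point $\m{x}^\infty$ of $\{\m{x}^t\}$ satisfies
\begin{equation}\label{cluster}
\m{x}^\infty=\m{1}_n\otimes\bar{\m{x}}^\infty,\qquad \nabla F(\bar{\m{x}}^\infty)=\m{0},\qquad F(\bar{\m{x}}^\infty)=P_\infty .
\end{equation}

\subsection{Convergence under K{\L} Property}

\begin{definition}\label{KL}
The function $F$ has the \emph{K{\L} property} at $\m{z}^*$ if
\begin{equation}\label{KLineq}
\phi'\big(F(\m{z})-F(\m{z}^*)\big)\,\|\nabla F(\m{z})\|\ge1
\end{equation}
whenever $\|\m{z}-\m{z}^*\|<\epsilon$ and $0<F(\m{z})-F(\m{z}^*)<\nu$. Here $\epsilon,\nu>0$ are constants, and $\phi$ is a continuous concave function on $[0,\nu)$ with $\phi(0)=0$ that has a positive derivative on $(0,\nu)$. The property holds with \emph{exponent} $\theta\in[0,1)$ and constant $\kappa_F>0$ if $\phi(s)=s^{1-\theta}/((1-\theta)\kappa_F)$. In that case \eqref{KLineq} reads $\|\nabla F(\m{z})\|\ge\kappa_F(F(\m{z})-F(\m{z}^*))^\theta$.
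\end{definition}

Given such a $\phi$, let $c=\max\{c_1,c_2,\sqrt n\,c_3\}$ and
\begin{equation}\label{Phi}
\Phi(s)=2c\,\phi(s/2)+2\sqrt{2cs},\qquad\text{so that}\qquad \Phi'(s)=c\,\phi'(s/2)+\sqrt{2c/s}.
\end{equation}
The function $\Phi$ is continuous, increasing and concave on $[0,\nu)$, and $\Phi(0)=0$. We can now prove the main theorem.

\begin{theorem}\label{main}
Under Assumptions \ref{as1}--\ref{as3} and \eqref{step}, let $\m{x}^\infty$ be an accumulation point of the UDOA iterates, and suppose that $F$ has the K{\L} property at $\bar{\m{x}}^\infty$. Then $\sum_t\T_t<\infty$ and $\m{x}^t\to\m{x}^\infty$. Moreover, $\|\m{x}^t-\m{x}^\infty\|\le c\,\Phi(r_t)$ for all large $t$.
\end{theorem}

\begin{proof}
We consider only $t$ so large that $r_t<\nu$. We first show that
\begin{equation}\label{key}
\T_t\le\Phi(r_t)-\Phi(r_{t+1})\qquad\text{whenever }\|\m{x}^t-\m{x}^\infty\|<\epsilon .
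\end{equation}
If $r_t=0$, both sides vanish. If $r_t>0$, we claim that $\Phi'(r_t)\T_t\ge1$. When $c\T_t^2\ge r_t/2$, the second term of $\Phi'$ gives this. Otherwise \eqref{four} and \eqref{cluster} yield $r_t/2<F(\bar{\m{x}}^t)-F(\bar{\m{x}}^\infty)\le r_t$. Then \eqref{KLineq} applies at $\bar{\m{x}}^t$, and since $\phi'$ is nonincreasing it gives $c\,\phi'(r_t/2)\T_t\ge1$. The claim, \eqref{four} and concavity now prove \eqref{key}:
\[
\T_t\le\Phi'(r_t)\T_t^2\le\Phi'(r_t)(r_t-r_{t+1})\le\Phi(r_t)-\Phi(r_{t+1}).
\]

It follows that the sequence
\begin{equation}\label{Q}
Q_t=\min\{\|\m{x}^t-\m{x}^\infty\|,\epsilon\}+c\,\Phi(r_t)
\end{equation}
is nonincreasing. Indeed, if $\|\m{x}^t-\m{x}^\infty\|\ge\epsilon$, neither term can increase at the next step. Otherwise the first term increases by at most $\|\m{x}^{t+1}-\m{x}^t\|\le c\T_t$, while the second decreases by at least $c\T_t$, by \eqref{key}.

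Since $\m{x}^\infty$ is an accumulation point and $r_t\to0$, a subsequence of $\{Q_t\}$ tends to $0$. By monotonicity $Q_t\to0$, so $\m{x}^t\to\m{x}^\infty$. Thus \eqref{key} applies to all large $t$, and summing it gives
\[
\|\m{x}^t-\m{x}^\infty\|\le c\sum_{k\ge t}\T_k\le c\,\Phi(r_t).\qedhere
\]
\end{proof}

The last bound of the theorem turns any rate for $r_t$ into a rate for the iterates.

\begin{corollary}\label{rates}
In Theorem \ref{main}, let the K{\L} property hold with exponent $\theta$ and constant $\kappa_F=\sqrt n\,\kappa$.
\begin{itemize}
\item[1.] If $\theta\in(1/2,1)$, then $\|\m{x}^t-\m{x}^\infty\|=O\big(t^{-(1-\theta)/(2\theta-1)}\big)$.
\item[2.] If $\theta\in(0,1/2]$, then $\|\m{x}^t-\m{x}^\infty\|=O\big((1+\omega)^{-t/2}\big)$ for every $\omega\in(0,1/c_4]$, where $c_4=\kappa^{-1/\theta}c_3^2+c_2$.
\item[3.] If $\theta=0$, then $\|\m{x}^t-\m{x}^\infty\|=O\big((1+\omega)^{-t/2}\big)$ for every $\omega\in(0,1/c_2]$.
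\end{itemize}
\end{corollary}

\begin{proof}
Let $\vartheta=\max\{\theta,1/2\}$. Theorem \ref{main} gives $\|\m{x}^t-\m{x}^\infty\|=O(r_t^{1-\vartheta})$, so we may assume that $r_t>0$ for all $t$. Put $h_t=F(\bar{\m{x}}^t)-P_\infty$. By \eqref{four}, $r_t\le h_t+c_2\T_t^2$. For large $t$, \eqref{KLineq} and \eqref{four} show that either $h_t\le0$ or $\kappa h_t^\theta\le c_3\T_t$. Since $\T_t\to0$, eventually $\max\{1,c_3\}\T_t\le1$, and for $\theta=0$ eventually $h_t\le0$. Hence $r_t\le K\T_t^{1/\vartheta}$ for large $t$, where $K$ is $(c_3/\kappa)^{1/\theta}+c_2$, $c_4$ or $c_2$ in items 1, 2 and 3 respectively. Therefore
\[
r_t-r_{t+1}\ge\T_t^2\ge(r_t/K)^{2\vartheta}.
\]
If $\theta\le1/2$ and $\omega\le1/K$, this implies $r_t\ge(1+\omega)r_{t+1}$, which proves items 2 and 3. If $\theta>1/2$, convexity of $s\mapsto s^{1-2\theta}$ gives
\[
r_{t+1}^{1-2\theta}-r_t^{1-2\theta}\ge(2\theta-1)\,r_t^{-2\theta}(r_t-r_{t+1})\ge(2\theta-1)K^{-2\theta}.
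\]
Summing yields $r_t=O(t^{-1/(2\theta-1)})$, which proves item 1.
\end{proof}

\begin{remark}
Theorem \ref{global}, Theorem \ref{main} and Corollary \ref{rates} contain Theorem 2.4, Theorem 2.13 and Corollary 2.14 of \cite{wuwang}. There $\mu$ is written $\gamma\min\{1,\alpha\}$, and $\m{x}^t$ is arranged as an $n\times p$ matrix whose Frobenius norm is $\|\m{x}^t\|$. The quantities $\T_t$, $c_2$, $c_3$ and $c_4$ are the same. After enlarging the implied constants, the geometric rates hold for all $t\ge0$ and the sublinear rate for all $t\ge1$.
\end{remark}

\begin{remark}
The hypothesis of Theorem \ref{main} is weaker than that of \cite{wuwang} in two ways. First, Wu and Wang also impose the K{\L} inequality where $F<P_\infty$, because $F(\bar{\m{x}}^t)$ may fall below its limit. At such iterations $c\T_t^2\ge r_t$, so the square root in \eqref{Phi} suffices. Second, no exponent is needed. For example, $F(z)=e^{-1/z^2}$ with $F(0)=0$ satisfies Assumption \ref{as1} for $f_i=F$. It has the K{\L} property at $0$ with $\phi(s)=(\ln(1/s))^{-1/2}$ and $\nu=e^{-3/2}$, since $\phi(F(z))=|z|$. It has no exponent there, since $|F'(z)|/F(z)^\theta\to0$ as $z\to0$ for every $\theta<1$.
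\end{remark}

\section{CONCLUSIONS}

The convergence of UDOA follows from the four inequalities \eqref{four} and the monotonicity of the sequence \eqref{Q}. This recovers the convergence results of Wu and Wang with their stepsizes and rates, and extends convergence of the entire sequence to objectives without a K{\L} exponent. The proof of Theorem \ref{main} applies unchanged to any other method that has a potential bounded below and satisfying \eqref{four}.

\begin{thebibliography}{99}

\bibitem{absil} P.-A. Absil, R. Mahony, and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim. \textbf{16} (2005), 531--547.

\bibitem{ab} H. Attouch and J. Bolte, \emph{On the convergence of the proximal algorithm for nonsmooth functions involving analytic features}, Math. Program. \textbf{116} (2009), 5--16.

\bibitem{abs} H. Attouch, J. Bolte, and B. F. Svaiter, \emph{Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods}, Math. Program. \textbf{137} (2013), 91--129.

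\bibitem{bst} J. Bolte, S. Sabach, and M. Teboulle, \emph{Proximal alternating linearized minimization for nonconvex and nonsmooth problems}, Math. Program. \textbf{146} (2014), 459--494.

\bibitem{chen} X. Chen, T. Cao, and G. Scutari, \emph{Enhancing convergence of decentralized gradient tracking under the KL property}, arXiv:2412.09556 (2024).

\bibitem{dsk} A. Daneshmand, G. Scutari, and V. Kungurtsev, \emph{Second-order guarantees of distributed gradient algorithms}, SIAM J. Optim. \textbf{30} (2020), 3029--3068.

\bibitem{next} P. Di Lorenzo and G. Scutari, \emph{NEXT: In-network nonconvex optimization}, IEEE Trans. Signal Inform. Process. Netw. \textbf{2} (2016), 120--136.

\bibitem{kanzow} C. Kanzow and L. Lehmann, \emph{Convergence of nonmonotone proximal gradient methods under the Kurdyka-{\L}ojasiewicz property without a global Lipschitz assumption}, arXiv:2411.12376 (2024).

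\bibitem{kurdyka} K. Kurdyka, \emph{On gradients of functions definable in o-minimal structures}, Ann. Inst. Fourier \textbf{48} (1998), 769--783.

\bibitem{lipong} G. Li and T. K. Pong, \emph{Calculus of the exponent of Kurdyka-{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods}, Found. Comput. Math. \textbf{18} (2018), 1199--1232.

\bibitem{loj} S. {\L}ojasiewicz, \emph{Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels}, Les \'Equations aux D\'eriv\'ees Partielles, CNRS, Paris, 1963, pp. 87--89.

\bibitem{diging} A. Nedi\'c, A. Olshevsky, and W. Shi, \emph{Achieving geometric convergence for distributed optimization over time-varying graphs}, SIAM J. Optim. \textbf{27} (2017), 2597--2633.

\bibitem{qian} Y. Qian, T. Tao, S. Pan, and H. Qi, \emph{Convergence of ZH-type nonmonotone descent method for Kurdyka-{\L}ojasiewicz optimization problems}, arXiv:2406.05740 (2024).

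\bibitem{qiu} J. Qiu, B. Ma, X. Li, and A. Milzarek, \emph{A KL-based analysis framework with applications to non-descent optimization methods}, arXiv:2406.02273 (2024).

\bibitem{quli} G. Qu and N. Li, \emph{Harnessing smoothness to accelerate distributed optimization}, IEEE Trans. Control Netw. Syst. \textbf{5} (2018), 1245--1260.

\bibitem{wangwang} X. Wang and Z. Wang, \emph{Calculus rules of the generalized concave Kurdyka-{\L}ojasiewicz property}, arXiv:2110.03795 (2021).

\bibitem{wuwang} H. Wu and L. Wang, \emph{A unified algorithm for nonconvex decentralized nonlinear optimization}, arXiv:2511.19182 (2025).

\bibitem{xlp} J. Xu, G. Li, and T. K. Pong, \emph{Kurdyka-{\L}ojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods}, arXiv:2610.26263 (2026).

\bibitem{zengyin} J. Zeng and W. Yin, \emph{On nonconvex decentralized gradient descent}, IEEE Trans. Signal Process. \textbf{66} (2018), 2834--2848.

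\end{thebibliography}

\appendix
\section{Analytical tools}

\begin{lemma}[Descent lemma]\label{smooth}
If $\nabla F$ is $L$-Lipschitz, then for all $\m{z},\m{w}\in\R^p$,
\[
F(\m{z}+\m{w})-F(\m{z})-\langle\nabla F(\m{z}),\m{w}\rangle\le\frac L2\|\m{w}\|^2 .
\]
\end{lemma}

\begin{proof}
The left side equals $\int_0^1\langle\nabla F(\m{z}+s\m{w})-\nabla F(\m{z}),\m{w}\rangle\,ds$, and the integrand is at most $Ls\|\m{w}\|^2$.
\end{proof}

\begin{lemma}\label{square}
If $0\le\sigma<1$ and $\delta=1-\sigma^2$, then for all real $a$ and $b$,
\[
(\sigma a+b)^2-a^2\le-\frac\delta2a^2+\frac{1+\sigma^2}{\delta}b^2 .
\]
\end{lemma}

\begin{proof}
The Cauchy-Schwarz inequality gives $(\sigma a+b)^2\le(2\sigma^2+\delta)(a^2/2+b^2/\delta)$, and $2\sigma^2+\delta=1+\sigma^2=2-\delta$.
\end{proof}

\end{document}
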